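# Balancedness and Borda without Additivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelly and Qi showed that, for a fixed electorate, balancedness singles out Borda's rule among scoring rules, except with three voters and three alternatives. We remove the assumption that scores are added. Suppose a correspondence chooses the alternatives that minimize an arbitrary symmetric, strictly increasing function of their ranks. Let there be $m\ge3$ alternatives and $n$ voters, with $n$ even or $n>160$. Then the correspondence is balanced if and only if it is Borda's rule with one explicit kind of two-way tie settled in a specified way. There are exactly $3^{\lfloor n-n/m\rfloor-\lfloor n/2\rfloor}$ such correspondences. For odd $n$ from 7 to 159 we prove agreement with Borda, apart from those ties, whenever the best Borda score is at least five points better than the average. The classification fails for three voters and five alternatives.

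## 1. Introduction

Suppose one individual ranks $x$ directly above $y$ and another ranks $y$ directly above $x$. Exchanging $x$ and $y$ in both orderings is called a **transposition pair**. Following Kelly and Qi (2018), a social choice correspondence is **balanced** if no transposition pair changes its choice set. They proved that a balanced, non-constant scoring correspondence is Borda's rule when there are at least three alternatives and three individuals, unless there are exactly three of each. A scoring rule adds weights across individuals by definition, so their theorem determines only the weights. We ask whether balancedness also forces the addition.

Fix a set $X$ of $m\ge3$ alternatives and $n\ge2$ individuals. A **profile** gives each individual a strict ordering of $X$, with rank 1 the best. A **social choice correspondence** assigns a non-empty subset of $X$ to each profile. Put
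$$h=\lfloor n/2\rfloor,\qquad \mu=n(m+1)/2 .$$

A **list** is a multiset of $n$ ranks from $\{1,\dots,m\}$. At a profile, the list of an alternative consists of the ranks it receives. We write $p_k$ for the multiplicity of $k$ in $p$, and $|p|$ for the **total** of the entries. Exponents denote repetition, and $+$ and $-$ are multiset operations. Write $p\le q$ if $p$ can be obtained from $q$ by decreasing entries. The total of an alternative's list is its **Borda score**, and the average Borda score is $\mu$. The **Borda correspondence** $G_B$ chooses the alternatives of least score.

An **index** is any real function $f$ on lists. It is **monotone** if $p\le q$ implies $f(p)\le f(q)$, and **strictly monotone** if this inequality is strict whenever $p\ne q$. The correspondence $G_f$ chooses the alternatives whose lists have least index. Scoring rules are the additive case $f(p)=\sum_k s_kp_k$. Other monotone indices include the median rank, the worst rank, trimmed means, and all ordered weighted averages of scores.

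Our main result, Theorem 4, finds every balanced $G_f$ with $f$ strictly monotone when $n$ is even or $n>160$. Each chooses only Borda winners, and chooses all of them except possibly at the profiles we call duels. Theorem 3 also treats weakly monotone indices and, with a restriction on the profile, the other odd $n\ge7$.

Section 2 describes duels. Sections 3 and 4 show that balancedness makes an index depend only on the total for most lists that can win. The last three sections draw the conclusions and compare them with earlier work.

## 2. Duels

Without additivity, Borda's rule is not the only balanced rule.

**Example 1.** Let $m=n=4$. Set $f(p)=|p|$, except that $f(\{1,1,1,4\})=7-\frac13$. At the profile

| 1 | 2 | 3 | 4 |
|---|---|---|---|
| $x$ | $x$ | $x$ | $z$ |
| $z$ | $z$ | $z$ | $y$ |
| $y$ | $y$ | $y$ | $w$ |
| $w$ | $w$ | $w$ | $x$ |

Borda chooses $\{x,z\}$ and $G_f$ chooses $\{x\}$. By Theorem 1 below, $G_f$ is balanced.

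A profile is a **duel** of **size** $a>n/2$, with **leader** $x$ and **rival** $z$, if

1. exactly $a$ individuals rank $x$ first;
2. $z$ is second for those individuals and first for all others;
3. $x$ has the same Borda score as $z$, namely $n+a$.

Everyone then prefers $z$ to every third alternative, so Borda chooses $\{x,z\}$. The leader's remaining $n-a$ ranks lie between 2 and $m$ and sum to $n$. Hence the possible sizes are the integers with $n/2<a\le n-n/m$.

Let $\tau$ assign to each possible size one of three verdicts: *leader*, *rival*, or *both*. Let $G_\tau$ follow this verdict at duels and agree with $G_B$ elsewhere. This gives $3^{\lfloor n-n/m\rfloor-\lfloor n/2\rfloor}$ distinct correspondences.

**Theorem 1.** *Every $G_\tau$ is balanced and equals $G_f$ for a strictly monotone $f$.*

**Proof:** A transposition pair preserves, for any two alternatives, the number of individuals preferring the first to the second. These numbers determine the Borda scores. They also determine duels, with their leader, rival and size. Indeed, conditions 1 and 2 say that $a$ individuals prefer $x$ to $z$ and that everyone prefers $z$ to every third alternative. So $G_\tau$ is balanced.

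If $p_1=a$ is a possible size and $|p|=n+a$, let $f(p)$ be $|p|-\frac13$, $|p|+\frac13$ or $|p|$ according as $\tau(a)$ is *leader*, *rival* or *both*. For other lists let $f(p)=|p|$. This index is strictly monotone and can only break Borda ties. If $x$ has one of the perturbed lists, every other alternative has score at least $n+a$, with equality only for the rival in a duel. Thus $G_f=G_\tau$. $\square$

## 3. Filling in a profile

The choice set tells us nothing about how two lists compare if a third list beats both. We therefore need profiles in which two alternatives have prescribed lists and no other alternative does better.

**Throughout Sections 3–6, $n$ is even or $n\ge7$.** Put
$$T=\begin{cases}\mu&\text{if $n$ is even, or $n>160$, or $m\le4$},\\ \mu-5&\text{otherwise.}\end{cases}$$
In all cases $T\ge2n$.

We use König's theorem: a square matrix of non-negative integers whose row and column sums all equal $n$ is a sum of $n$ permutation matrices. Thus any $m$ lists that together contain each rank $n$ times are the lists of some profile. Moreover, if two orderings can be subtracted from these lists, we may subtract them first and so prescribe them for individuals #1 and #2.

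A list with more than $h$ ones has total at most $h+1+m(n-h-1)$. That is,
$$p_1>h\ \Longrightarrow\ |p|\le\begin{cases}\mu-(m-1)&n\text{ even},\\ \mu-(m-1)/2&n\text{ odd}.\end{cases}\tag{1}$$

Call a list **ordinary** if it has at most $h$ ones and, when $n$ is odd, is also non-constant and has an entry at least 3.

**Lemma 1.** *Let $s_1\le h$ and let $t$ be an integer with $2n-h\le t<|s|$. There is a non-constant list $s'\le s$ with $|s'|=t$ and $s'_1\le h$. If $s$ has an entry at least 3 and $t>2n-h$, then $s'$ can be chosen to have one too.*

**Proof:** Decrease the sorted entries of $s$, one unit at a time, towards $1^h2^{n-h}$, or towards $1^h2^{n-h-1}3$ for the second assertion. Stop at total $t$. If the last step would turn $c^{n-1}(c+1)$ into $c^n$, decrease a copy of $c$ instead. This is possible because $c\ge2$. $\square$

Fix two alternatives $x,z$, and put $W=X\setminus\{x,z\}$ and $M=m-2$. A **frame** consists of lists $p,q$ with a common total $t\le T$, and two-element sets of ranks $F_1,F_2$, such that
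$$R=p+q-F_1-F_2$$
is a multiset containing no rank more than $n-2$ times. Here $F_i$ is the set of ranks reserved for $x$ and $z$ in the ordering of #$i$.

A **filling** gives each member of $W$ a list made of a rank for #1, a rank for #2, and $n-2$ **further ranks**. The ranks given for #$i$ must be exactly those outside $F_i$. The further ranks together with $R$ must contain each rank $n-2$ times. A filling is **good** if each of its lists is $\ge$ some ordinary list of total $t$. A frame may carry a **pin**, which prescribes the ranks for #1 and #2 of one member of $W$, outside $F_1$ and $F_2$ respectively.

**Lemma 2.** *Suppose an ordinary list of total $t$ exists. A frame of total $t$ has a good filling, respecting its pin if it has one, in each of these situations:*

*(a) $m=3$;*

*(b) $n$ is even, $t\le\mu-1$, and there is no pin;*

*(c) $n\ge4$ is even and $t\le\mu-3$;*

*(d) $n$ is odd, provided that $R$ has at least two odd entries in the case $m=5$, $t=\mu$.*

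**Proof:** By Lemma 1 it suffices that every list $s$ in the filling satisfy $|s|\ge t$ and $s_1\le h$ and that, for odd $n$, it have an entry at least 3 and be non-constant if $|s|=t$. In any filling the average total is $(m\mu-2t)/M\ge\mu$.

Sort $R$ and match its $j$th entry with its $(j+n-2)$th. This splits $R$ into two-element sets $F_3,\dots,F_n$. We obtain a filling by letting each individual $i$ order $W$ in the ranks outside $F_i$. If $w$ stands $j$ places below $w'$ within $W$, its rank exceeds that of $w'$ by between $j$ and $j+2$.

The **spread** of a family of sums is the largest minus the smallest. We use three constructions.

*Merging.* Suppose two groups of ranks have each been dealt to $W$ with spread at most $d$. Relabel $W$ in the second group so that the two families of sums are oppositely ordered. Differences within the two families then have opposite signs, so the combined spread is at most $d$. The first group, which will hold any pin, is unchanged.

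*Couples.* Two individuals who order $W$ oppositely give spread at most 2. If $M\ge2$, no member of $W$ is first for both.

*Triples.* Number the places within $W$ from 0. Give the $j$th member of $W$ place $j$ in one ordering and place $j+\lfloor M/2\rfloor\pmod M$ in a second. Counting from 0, the $i$th smallest sum of these two places is $\lfloor M/2\rfloor+i$, or possibly one less when $M$ is even. Give that alternative place $M-1-i$ in a third ordering. The sums of places now differ by at most 1, so each $w$ is above each $w'\ne w$ at least once. The sums of ranks therefore have spread at most $1+2+2=5$. If $M\ge3$, every sum of places exceeds $M-1$, so no member of $W$ is first twice.

**Case 1. $m=3$.** The single list $s$ has total $6n-2t\ge\mu=2n\ge t$, and $s_1\le h$ by (1). For odd $n$ we have $s\ne2^n$, since otherwise $p$ would consist of $n$ odd entries with total $2n$. Hence $s$ has an entry at least 3, and it is non-constant if $|s|=t$.

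**Case 2. $m\ge4$, $n$ even.** Without a pin, form $h$ couples and merge them. The spread is at most 2, so every total is at least $\mu-1$. With a pin, couple #1 with #3 and #2 with #4. Treat these four as a first group, of spread at most 4, and merge in the other couples. Every total is then at least $\mu-3$. In both cases every list has at most $h$ ones.

**Case 3. $m=4$, $n$ odd.** After #1 and #2, the two sums differ by at most 6. Let each later individual give the larger available rank to an alternative with the smaller current sum. The two available ranks differ by 1, 2 or 3. So after three more individuals the difference of the sums is at most 3, and it stays so.

The final totals add to $10n-2t$, so their difference is even and hence at most 2. Both are at least $5n-t-1\ge\mu-\frac12\ge t$. The remaining requirements follow from (1) and the fact that $\mu-\frac12$ exceeds $2n$ and is not a multiple of $n$.

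**Case 4. $m\ge5$, $n$ odd, $t\le\mu-5$.** Merge the first group of four from Case 2, a triple on #5–#7, and couples on the rest. The spread is at most 5, so every total exceeds $\mu-5\ge\max(t,2n)$. Every list has at most $(n-3)/2+1=h$ ones.

In the remaining cases $m\ge5$ and $n\ge161$ is odd. By (1), it suffices to make every list non-constant with total at least $\max(t,\mu-1)$. We use the fact that a filling need not say which individual supplies which further rank.

**Case 5. $m\ge6$.** Form the same groups as in Case 4. There are $g\ge77$ couples among #8–#$n$. Each produces $M$ **cards**, a card being the two ranks the couple gives to one member of $W$. The value of a card is the sum of its ranks, and lies between $M+1$ and $M+5$. We may deal the cards to $W$ in any way, $g$ to each member.

A **domino** is two cards of one couple whose ranks from the couple's first individual are $k$ and $k+1$. Their respective values $v,v'$ satisfy $v-v'\in\{0,1,2\}$, so there are at most twelve types $(v,v')$. **Flipping** a domino exchanges $k$ and $k+1$ between its cards, giving values $v+1$ and $v'-1$.

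The ranks outside $F_i$ form at most three runs. So each couple has at least $\lceil(M-3)/2\rceil\ge M/5$ disjoint dominoes, and there are at least $15M$ in all. Group them into batches of $M$ dominoes of a single type. Fewer than $12M$ are left over, so we can set aside four batches.

Divide all other cards into rounds of $M$ cards. Each couple has at most one card with two equal ranks, and $(g-8)M-g\ge M$. So one round can consist of cards with unequal ranks, which makes every list non-constant. Each round has spread at most 4. Merging the first group, the triple and the rounds gives spread at most 5.

Now deal the batches in turn, each member of $W$ receiving one first card and one second card from each batch. Apart from the common amount $v+v'$, flipping $j$ dominoes lets us add 1 to any $j$ sums and subtract 1 from any $j$ others. If the spread is at least 2, let $j$ be the smaller of the number of least sums and the number of greatest sums. Increasing $j$ least sums and decreasing $j$ greatest sums reduces the spread. If the spread is already at most 1, flip nothing. After four batches the spread is at most 1, so every total is at least $\lfloor\mu\rfloor$.

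**Case 6. $m=5$.** There are $3(n-2)$ further ranks to deal, with at most $n-2$ copies of each. Hence three of the five ranks have at least $(n-2)/3\ge53$ copies. Two of these, $k<k'$, differ by at most 2. Give each member of $W$ seventeen copies of $k$ and seventeen of $k'$.

If $t=\mu$, also set aside two even ranks and four odd ranks. The even ones are available if $k$ or $k'$ is even, since two copies remain. They are available otherwise because the number of even further ranks equals the number of odd entries of $R$. The odd ones are available because at least $n-2\ge159$ further ranks are odd.

Deal the rest in rounds of three and merge with #1 and #2, obtaining spread at most 8. If $t=\mu$, the final totals must add to the odd number $9n$, so either none or two of the present sums are even. Deal the six reserved ranks, two to each member, so that all three totals are odd. In either case the spread is now at most 16.

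While the spread is at least 3, transfer 2 from a greatest total to a least total. This ends, because the sum of squares decreases. The totals stay within their original range, so the net changes are even, add to zero, and have size at most 16. They can therefore be made by redistributing the copies of $k$ and $k'$, leaving each list at least one of each.

The spread is now at most 2, so every total is at least $\mu-1$. This suffices if $t<\mu$. If $t=\mu$, the totals are odd, add to $3\mu$, and have spread at most 2, so all equal $\mu$. $\square$

## 4. Balancedness and totals

In this section $f$ is monotone and $G=G_f$ is balanced. We first treat the total that Lemma 2 omits for even $n$.

**Lemma 3.** *For even $n$, all lists of total $\mu$ have the same index.*

**Proof:** Call a profile *mirrored* if individuals $2i-1$ and $2i$ have opposite orderings of $X$ for every $i$. Exchanging two adjacent alternatives for both is a transposition pair, so transposition pairs connect all mirrored profiles. Thus $G$ has one value on them. Since $G$ treats the alternatives symmetrically, that value is $X$.

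Consequently all $m$ lists have the same index at any profile reachable from a mirrored one. A transposition pair leaves the list of a third alternative unchanged, so this index is the same at all such profiles. It remains to reach any given list $p$ of total $\mu$.

Split $p$ into pairs $(a_i,b_i)$ and put $d_i=a_i+b_i-m-1$. Then $|d_i|\le m-1$ and $\sum d_i=0$. Fix an order of $X\setminus\{x\}$. Running through it cyclically, cut off consecutive sets $D_i$ of size $|d_i|$ for the indices with $d_i>0$. Start again from the beginning for those with $d_i<0$. Each alternative lies in equally many sets of the two kinds.

Choose a mirrored profile in which individual $2i-1$ gives $x$ rank $a_i$. To reach rank $b_i$ for individual $2i$, the alternative $x$ must pass $|d_i|$ others, moving down if $d_i>0$ and up if $d_i<0$. Choose the profile so that these are the members of $D_i$, met in the fixed order.

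Take each $w\ne x$ in that order. When its turn comes, $w$ is adjacent to $x$ in every ordering where it must be passed, equally often above and below. So these passes can be grouped into transposition pairs. At the end $x$ has list $p$. $\square$

Call a list $p$ **secure** if $p_1>h$ and $|p|\le n+p_1$. An alternative with a secure list is a Borda winner however the other ranks are filled. When $m=3$ and $n$ is odd, call the list $2^n$ **idle**. An alternative with the idle list is never a Borda winner, since the other two have odd scores adding to $4n$.

**Theorem 2.** *Let $n$ be even or at least 7, let $f$ be monotone, and let $G_f$ be balanced. For each integer $t$ with $2n-h\le t\le T$, all lists of total $t$ that are neither secure nor idle have the same index $\varphi(t)$.*

Every list that is not secure has total at least $2n-h$, so the lower bound on $t$ excludes none of them.

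**Proof:** The only non-secure list of total $2n-h$ is $1^h2^{n-h}$. By this and Lemma 3, we may assume $t>2n-h$, and $t\le\mu-1$ if $n$ is even. Ordinary lists of total $t$ exist, by Lemma 1 applied to $m^n$. Let $\varphi$ be their least index. Every list in a good filling then has index at least $\varphi$. All lists named below have total $t$.

We have two ways of passing the value $\varphi$ from one list to another.

**Links.** Let $k\ge1$, and let
$$p=r+a^kb^k,\qquad q=r+(a+1)^k(b-1)^k .$$
Put $F_1=\{a,a+1\}$ and $F_2=\{b-1,b\}$. Call $p$ and $q$ *linked* if
$$R=2r+(k-1)(F_1+F_2)$$
contains no rank more than $n-2$ times. This relation is symmetric. For $k=1$ the condition says that no rank occurs in $r$ more than $h-1$ times.

*If $p$ and $q$ are linked and $f(p)=\varphi$, then $f(q)=\varphi$.* To see this, take a good filling from Lemma 2. The proviso in (d) is immediate for $k\ge2$. For $k=1$ it holds because, with $n$ odd, $r$ contains at least three different ranks, and for $m=5$ one of these is odd.

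Give $x$ the list $p$ and $z$ the list $q$. At least one of them is chosen. By König's theorem, realize these lists with $(x,z)$ at ranks $(a,a+1)$ for #1 and $(b,b-1)$ for #2, and apply the transposition pair. Realize the resulting lists in the same way and repeat, $k$ times in all. The choice set never changes, while $x$ and $z$ have exchanged lists and the other lists are as before. So both are chosen, and $f(q)=f(p)$.

**Shifts.** Let $p=r+\{a,b\}$ and $p'=r+\{a+1,b-1\}$. A *witness* is a list $q\supseteq\{e,e'\}$, where $e\notin\{a,a+1\}$ and $e'\notin\{b-1,b\}$, such that
$$R=r+q-\{e,e'\}$$
contains no rank more than $n-2$ times. Consider the frame with $F_1=\{a,e\}$ and $F_2=\{b,e'\}$, and with some $y\in W$ pinned at ranks $a+1$ and $b-1$.

*If Lemma 2 applies to this frame and $f(p)=f(q)=\varphi$, then $f(p')=\varphi$.* Indeed, realize a good filling with $x$ holding $p$, at ranks $a,b$ for #1 and #2, and $z$ holding $q$, at ranks $e,e'$. Both $x$ and $z$ are chosen. Transposing $x$ and $y$ for #1 and #2 changes $p$ to $p'$ and leaves $q$ alone. Both are still chosen, so $f(p')=f(q)$.

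Call a list **light** if no rank occurs in it more than $h$ times.

**Step 1. If one light list has index $\varphi$, all do.**

Write the entries of a list as $p^{(1)}\le\dots\le p^{(n)}$. Lightness means $p^{(l+h)}\ge p^{(l)}+1$ for $1\le l\le n-h$. Given distinct light lists $p$ and $s$, take the least $i$ with $p^{(i)}>s^{(i)}$ and the greatest $j$ with $p^{(j)}<s^{(j)}$. Decrease entry $i$ of $p$ by one and increase entry $j$ by one.

The new entry $i$ is at least $s^{(i)}$, and all earlier entries are at most the corresponding entries of $s$. The mirror statement holds at $j$. Since $s$ is sorted and light, so is the new list, and it is closer to $s$. It therefore suffices to treat distinct light lists $p=r+\{a,b\}$ and $p'=r+\{a+1,b-1\}$ with $f(p)=\varphi$.

These are linked unless some rank $c$ occurs $h$ times in $r$. Suppose it does. By lightness, $c\notin\{a,a+1,b-1,b\}$.

*Even $n$.* If $c>1$, change $(a,c)$ to $(a+1,c-1)$, and then $(c-1,b)$ to $(c,b-1)$. If $c=1$, change $(1,b)$ to $(2,b-1)$, and then $(a,2)$ to $(a+1,1)$. At each change the untouched entries are $h-1$ copies of $c$ and $h-1$ other entries. So each change is a link.

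*Odd $n$.* Shift with witness $q=p$ and $e=e'=c$. In $R$, the rank $c$ occurs $2h-2$ times, and any other rank at most $(n-2-h)+h$ times.

It remains to check the proviso when $m=5$ and $t=3n$. It holds if $r$ has an odd entry, since that rank then occurs at least twice in $R$. Otherwise $c\in\{2,4\}$, $r=c^h(6-c)^{h-1}$ and $a+b=9-c$. As $c\notin\{a,a+1,b-1,b\}$, this forces $(a,b)=(3,4)$ for $c=2$, and $(a,b)=(2,3)$ for $c=4$. Both give $p'=p$, which was excluded.

**Step 2. Every ordinary list is joined to a light list by links.**

Let $p$ be ordinary, with a rank $c$ occurring $\nu>h$ times. Then $c\ne1$, and $c\ne m$ because $t\le\mu$. Also $\nu\le2h$, since for odd $n$ the list is non-constant. Put $k=\nu-h$. Form $q$ by replacing $2k$ copies of $c$ with $k$ copies each of $c-1$ and $c+1$. For this proposed link,
$$R_c=2h-2,\qquad R_j\le2p_j+k-1\le2n-\nu-h-1\quad(j\ne c),$$
$$q_c=2h-\nu,\qquad q_j\le p_j+k\le n-h\quad(j\ne c).$$
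For even $n$, this is a link to a light list. For odd $n$ there are three cases.

*Case A. $\nu=h+1$ and $p_j\le h-1$ for all $j\ne c$.* The displayed bounds give a link to a light list.

*Case B. $p=c^{h+1}d^h$.* Use a different link, with $k=2$. Move two copies of $c$ and two of $d$ one unit towards each other if $|c-d|\ge2$, and one unit apart if $|c-d|=1$. The latter is possible because $p$ has an entry at least 3 and total at most $\mu$, so that $\{c,d\}$ is neither $\{1,2\}$ nor $\{m-1,m\}$.

In $R$, the ranks $c$ and $d$ occur $2h-1$ and $2h-3$ times, and any other rank at most twice. So this is a link. Since $h\ge3$, the new list is light unless $h=3$ and $|c-d|=2$. In that event its multiplicities are $2,4,1$, and it falls under Case A.

*Case C. $\nu\ge h+2$.* The bounds show that $p$ and $q$ are linked. The list $q$ is light unless $p$ consists only of $c$ and a neighbouring rank $d$, in which event $q_d=h+1$. Here $d\ne1$, because $p$ is ordinary. So $q$ is ordinary and falls under Case A or B.

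Some ordinary list has index $\varphi$ by definition. Steps 1 and 2 now show that all ordinary lists do.

**Step 3. Non-secure lists with more than $h$ ones.**

We use induction on $p_1$. Here $t\ge n+p_1+1$, so $p$ has an entry $d\ge3$; in particular $n\ge4$. Write $p=r+\{d,1\}$. The list $r+\{d-1,2\}$ has fewer ones and is either ordinary or covered by the induction. So it has index $\varphi$.

To shift from it to $p$, we seek a witness $q=s+\{1,e'\}$ with $e'\ge3$ and $s_k\le n-2-r_k$ for all $k$. The bound on $s_1$ is $n-1-p_1$, and each other bound is at least $p_1-1\ge h$. Start with
$$s=1^{n-1-p_1}2^{p_1-1},\qquad e'=3,$$
which gives total $n+p_1+1\le t$. Increase $e'$ and the entries of $s$ one unit at a time, within the bounds, for as long as possible.

At the end $e'=m$, and every rank greater than the least entry of $s$ is at its bound. Since $2h>n-2$, all entries of $s$ are then at least $m-1$, so the total is at least $\mu$. Thus the total equals $t$ at some stage. That list $q$ is ordinary, so $f(q)=\varphi$. By (1), part (a), (c) or (d) of Lemma 2 applies. The shift gives $f(p)=\varphi$.

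**Step 4. The remaining lists.**

These occur only for odd $n$. Since $t>2n-h$ and the idle list is excluded, they have one of two forms:

- $p=1^j2^{n-j}$ with $1\le j\le h-1$. Put $c=2$ and take
$$q=1^{h+1}2^{j-1}3^{h-j+1},\qquad(e,e')=(3,1).$$
- $p=c^n$ with $m\ge4$ and $2\le c\le(m+1)/2$. Then $c+2\le m$. Take
$$q=(c-1)^{h+1}(c+1)^{h-1}(c+2),\qquad(e,e')=(c+2,c-1).$$

Write $p=r+\{c,c\}$. The list $r+\{c-1,c+1\}$ is ordinary. The list $q$ has total $t$ and is ordinary or covered by Step 3. So both have index $\varphi$.

In the first form, $R$ has multiplicities $h+j$, $n-3$ and $h-j$. In the second, $R$ consists of $c^{n-2}$ and $n-2$ entries different from $c$. Hence $q$ is a witness for the shift from $r+\{c-1,c+1\}$ to $p$. If $m=5$ and $t=\mu$, then $p=3^n$ and the proviso holds. So $f(p)=\varphi$. $\square$

## 5. Borda: away from duels

**Theorem 3.** *Let $m\ge3$, let $n$ be even or at least 7, let $f$ be monotone, and let $G_f$ be balanced. Let $u$ be a profile that is not a duel. If $m\ge5$ and $n$ is odd and less than 160, assume also that the least Borda score at $u$ is at most $\mu-5$. Then $G_B(u)\subseteq G_f(u)$. If $f$ is strictly monotone, then $G_f(u)=G_B(u)$.*

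**Proof:** By Lemma 1 and Theorem 2, for $2n-h\le t\le T$,
$$s_1\le h\ \text{ and }\ |s|>t\quad\Longrightarrow\quad f(s)\ge\varphi(t),\tag{2}$$
with strict inequality if $f$ is strictly monotone. In particular, $\varphi$ is non-decreasing, and it is increasing if $f$ is strictly monotone.

**Case 1. No list at $u$ is secure.** Let $t\le T$ be the least Borda score. All Borda winners have index $\varphi(t)$. Let $s$ be the list of another alternative. We show that $f(s)\ge\varphi(t)$, strictly if $f$ is strictly monotone.

If $s_1\le h$, this is (2). Otherwise every other alternative has score at least $n+s_1$, so $t\ge n+s_1$. If $t>n+s_1$, decrease $s$ to total $t$ without creating more ones. If $t=n+s_1$, decrease it in the same way, if necessary, to total $t+1\le2n\le T$. The resulting list is neither secure nor idle, so it has index $\varphi(t)$ or $\varphi(t+1)$ respectively. The claim follows in both cases.

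**Case 2. Some $x$ has a secure list $p$.** Put $a=p_1$. If $a=n$, the result follows directly from monotonicity, so let $a<n$. Put $t=n+a$ if $|p|<n+a$, and $t=n+a+1$ if $|p|=n+a$. Then $|p|<t$ and $2n-h\le t\le2n\le T$.

Every other list $s$ at $u$ has at most $h$ ones. Since $u$ is not a duel, it also has total at least $t$. Thus $G_B(u)=\{x\}$.

No list of total $t$ is idle. For $t=2n$ would require $p$ to consist of $n-1$ ones and the rank $n$, which is impossible for $m=3$ and $n\ge7$. Increase entries of $p$, beginning with a 1, until the total is $t$. The resulting list is not secure. Hence
$$f(p)\le\varphi(t)\le f(s),$$
and the first inequality is strict if $f$ is strictly monotone. $\square$

The additive case of Theorem 2 recovers Kelly and Qi's characterization for $n=4$ and $n\ge6$, and also covers $n=2$.

**Corollary.** *Let $m\ge3$ and let $n$ be even or at least 7. A balanced scoring correspondence with weights $s_1\le\dots\le s_m$, not all equal, is $G_B$.*

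**Proof:** Let $r=1^{h-1}2^{n-h-1}$ and $2\le k<m$. The lists $r+\{1,k+1\}$ and $r+\{2,k\}$ are neither secure nor idle. Their common total is at most $2n-h+m-2\le T$. So $s_{k+1}-s_k=s_2-s_1$ by Theorem 2. $\square$

## 6. Borda: $n$ even or $n>160$

**Theorem 4.** *Let $m\ge3$. Suppose that $n$ is even, or that $n>160$, or that $m\le4$ and $n\ge7$. The balanced correspondences generated by strictly monotone indices are exactly the $3^{\lfloor n-n/m\rfloor-\lfloor n/2\rfloor}$ correspondences $G_\tau$. In particular, each chooses only Borda winners, and $G_B$ is the unique largest of them under inclusion.*

**Proof:** One direction is Theorem 1. For the other, let $f$ be strictly monotone and $G_f$ balanced. By Theorem 3, $G_f=G_B$ except at duels.

At a duel of size $a$, every third alternative has a greater index than the rival, whose list is $1^{n-a}2^a$. So the verdict depends only on the leader's list. That list consists of $a$ ones and $n-a$ entries between 2 and $m$ that sum to $n$. Any two such lists are connected by steps that increase one of the latter entries, $\alpha<m$, and decrease another, $\beta\ge3$, by one unit each.

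For such a step, take a duel in which a third alternative $y$ is directly below the leader in the ordering with rank $\alpha$, and directly above the leader in the ordering with rank $\beta$. This is possible because the rival is first in both orderings. Transposing the leader and $y$ in these two orderings performs the step and, by balancedness, preserves the verdict. So the verdict depends only on $a$, and $G_f=G_\tau$ for some $\tau$. $\square$

## 7. Borda: small odd $n$

Some restriction on odd $n$ is needed in Theorem 4.

**Example 2.** Let $n=3$ and $m=5$. Set $f(p)=|p|$, except that $f(\{2,3,4\})=9-\frac13$. This index is strictly monotone, and $G_f$ can differ from Borda only when all five scores equal 9.

No transposition pair is available at such a profile. If $x$ and $y$ were adjacent in opposite orders for two individuals, their ranks from those two would have equal sums. The third individual would then have to give them the same rank. Since transposition pairs preserve Borda scores, $G_f$ is balanced. But at

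| 1 | 2 | 3 |
|---|---|---|
| $a$ | $d$ | $c$ |
| $b$ | $e$ | $e$ |
| $c$ | $a$ | $b$ |
| $d$ | $b$ | $d$ |
| $e$ | $c$ | $a$ |

it chooses $\{b\}$, while every $G_\tau$ chooses $X$.

We have not classified the balanced rules for $n=3$ or $n=5$. For $m\ge5$ and odd $n$ from 7 to 159, we leave open the profiles whose least Borda score exceeds $\mu-5$.

The closest earlier result is that of Kelly and Qi (2018). Their exception for $m=n=3$, with weights $1,2,3.1$, is the rule that awards duels to the rival; Theorem 1 extends it to every $m$ and $n$ for which duels exist. Non-additive aggregation of ranks has been studied by Goldsmith, Lang, Mattei and Perny (2014) and by García-Lapresta and Martínez-Panero (2017). Lederer (2026) calls the corresponding ranking methods rank vector scoring rules.

Other characterizations use different hypotheses. Young (1974) characterizes Borda's rule with a variable electorate. Ding, Holliday and Pacuit (2025) use balancedness, under the name Preferential Compensation, to characterize margin-based rules, again with a variable electorate. Mihara (2017), Gendler (2024) and Maskin (2025) characterize the Borda *ranking* through conditions on the social comparison of each pair of alternatives. Here the electorate is fixed, and balancedness constrains only the set of winners.

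Several of our tools are borrowed. Cancellation by opposite orderings goes back to McGarvey (1953), and Ding, Holliday and Pacuit combine it with transposition pairs. The triple in Section 3 is a version of the classical Kotzig array; three-voter ties of this kind appear in Kelly and Qi's work on the range of Borda's rule and in Karpov and Karabekyan (2026). Realizing a table of rank counts through König's theorem is also standard.
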